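# Hybrid Methods with Unbounded Gaps for Strict Pseudocontractions and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Duan and Zhao converges strongly to a common solution of an equilibrium problem and of the fixed point problems for $N$ strict pseudocontractions, provided that all mappings are used at every step, or one at a time in cyclic order. We prove a more general theorem for the same method, in which a mapping may stay unused for arbitrarily long periods. Suppose that the relaxation parameters satisfy one additional strict inequality, the nonzero weights are bounded away from zero, and each mapping is used infinitely often. Then any two mappings may be omitted at each step. For every $N\ge4$, omitting three can destroy even weak convergence in $\ell^2$. When one mapping is used per step and the changes of index eventually follow a strongly connected directed graph, we determine exactly which graphs guarantee convergence.

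## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For a bifunction $f:C\times C\to\mathbb R$, the solution set of the equilibrium problem is
$$
\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \text{for all } y\in C\}. \tag{1.1}
$$
Following [1], we call $S:C\to C$ a $\kappa$-strict pseudocontraction, where $0\le\kappa<1$, when
$$
\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C). \tag{1.2}
$$
The case $\kappa=0$ is that of nonexpansive mappings. We write $F(S)$ for the fixed point set.

Hybrid methods go back to Haugazeau [2] and to Nakajo and Takahashi [3]. Building on Acedo and Xu [4] and on Tada and Takahashi [5], Duan and Zhao [6] used such a method to find a point of $\mathrm{EP}(f)$ fixed by $\kappa$-strict pseudocontractions $S_1,\dots,S_N$. Their algorithm is (3.1) below. It involves the average $\sum_i\eta_i^{(n)}S_i$ and relaxation parameters $\alpha_n\ge0$ and $\lambda_n\ge\kappa$. They proved strong convergence when $\inf_n\eta_i^{(n)}>0$ for every $i$ [6, Theorem 3.1], and when the mappings are used cyclically [6, Theorem 4.1].

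Later papers, such as [7, 8], enlarge the class of problems and keep the parallel or cyclic use of the mappings. Block-iterative methods of Haugazeau type allow zero weights if each index returns within a bounded number of steps; see Combettes [9]. Bauschke and Combettes [10] gave an abstract condition called coherence (see also [11]), which fails in general when the gaps are unbounded (Remark 4.3). Madariaga [12] recently proved almost sure convergence for independent, identically distributed indices. The shrinking projection method [13] retains all earlier constraints. In contrast, (3.1) retains only one aggregated half-space, so it may forget a mapping that has long been idle.

We leave the algorithm unchanged and ask how far the hypothesis on the weights can be relaxed. Theorem 3.1 gives a sufficient condition that permits unbounded gaps, and it contains both theorems of [6] quoted above with no extra assumption. If $\alpha_n+\lambda_n>\kappa$, the nonzero weights are bounded away from zero, and every mapping is used infinitely often, we obtain the following results.

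1. The method converges strongly if at most two weights vanish at each step (Theorem 3.2). For every $N\ge4$, this is false with three in place of two (Theorem 3.3).
2. The cyclic method converges strongly even if each mapping is repeated an arbitrary finite number of times whenever its turn comes (Theorem 4.1).
3. Let one mapping be used per step, with changes of index that eventually follow a strongly connected directed graph. Convergence holds for all problems and all such orders if and only if no proper subset of at least three vertices induces a strongly connected subgraph (Theorem 4.2).

These sharpness statements concern classes of weight sequences. We do not claim that the condition in Theorem 3.1 is necessary for an individual sequence.

Several ideas are borrowed. Following an orbit from one weak limit until a new mapping appears is a device from the theory of unrestricted products. See Dye and Reich [14], who obtained weak convergence for three mappings, and Borodin and Kopecká [15]. Hybrid iterates need not be Fejér monotone, and inequality (3.9) takes the place of that property here. Our counterexample prescribes an orbit and then extends the mappings, as Genel and Lindenstrauss [16] did. It also uses a Gaussian curve with a harmonic mesh, which appears in the work of Bauschke and Tung [17].

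The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $[N]=\{1,\dots,N\}$.

## 2. Preliminaries

Let $K\subset H$ be nonempty, closed and convex. The metric projection $P_Kx$ is the unique $y\in K$ such that
$$
\langle z-y,\,y-x\rangle\ge0\qquad(z\in K). \tag{2.1}
$$
We also use the identity
$$
\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}
$$

**Lemma 2.1** (see [4]). *Let $S:C\to C$ be a $\kappa$-strict pseudocontraction.*

(i) *$F(S)$ is closed and convex.*

(ii) *If $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $z\in F(S)$.*

(iii) *$\langle x-Sx,x-p\rangle\ge\frac{1-\kappa}{2}\|x-Sx\|^2$ for $x\in C$ and $p\in F(S)$.*

Part (iii) is (1.2) with $y=p$. The bifunction is subject to the usual conditions:

(A1) $f(x,x)=0$ for $x\in C$;

(A2) $f(x,y)+f(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for $x,y,z\in C$;

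(A4) $f(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

**Lemma 2.2** (see [18, 19]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one point $z=T_rx\in C$ with*
$$
f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C). \tag{2.3}
$$
*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=\mathrm{EP}(f)$ is closed and convex. In particular, $\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2$ for $p\in\mathrm{EP}(f)$.*

**Lemma 2.3** (Kirszbraun–Valentine; see [20]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

## 3. Parallel Algorithm

The following setting is used in Sections 3 and 4. The bifunction $f$ satisfies (A1)–(A4). Each $S_i:C\to C$, $i\in[N]$, is a $\kappa_i$-strict pseudocontraction, $\kappa=\max_i\kappa_i$, and
$$
F=\mathrm{EP}(f)\cap\bigcap_{i=1}^NF(S_i)\ne\emptyset .
$$
The weights satisfy $\eta_i^{(n)}\ge0$ and $\sum_i\eta_i^{(n)}=1$, and $A_n=\sum_i\eta_i^{(n)}S_i$. Starting from $x_1\in C$, the algorithm of [6] is
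$$
\begin{aligned}
u_n&=T_{r_n}x_n,\\
v_n&=\lambda_nu_n+(1-\lambda_n)A_nu_n,\\
y_n&=\alpha_nx_n+(1-\alpha_n)v_n,\\
C_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n&=\{z\in C:\langle x_n-z,x_1-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_1 .
\end{aligned} \tag{3.1}
$$
As in [6], we assume that, for some constants $a,b<1$,
$$
0\le\alpha_n\le a,\qquad \kappa\le\lambda_n\le b,\qquad r_n>0,\qquad\liminf_{n\to\infty} r_n>0. \tag{3.2}
$$

**Theorem 3.1.** *In this setting, suppose that there are $\varepsilon>0$, an integer $L\ge1$ and positive integers $n_1<n_2<\cdots$ such that the sets*
$$
B_k=\{i\in[N]:\eta_i^{(n)}\ge\varepsilon\ \text{for some } n \text{ with } n_k\le n<n_k+L\} \tag{3.3}
$$
*have the following properties for every $k$:*

(W1) *$B_k\cup B_{k+1}\cup\dots\cup B_{k+L-1}=[N]$;*

(W2) *if $i\in[N]\setminus B_k$ and $n_k\le n<n_{k+1}$, then $\eta_i^{(n)}=0$ and $\alpha_n+\lambda_n>\kappa$.*

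*Then the sequence $\{x_n\}$ in (3.1) converges strongly to $P_Fx_1$.*

No bound on $n_{k+1}-n_k$ is required, and (W2) is void when $B_k=[N]$. Theorems 3.1 and 4.1 of [6] are the cases $n_k=k$ with $L=1$ and $L=N$, respectively.

*Proof.* After a translation we may assume that $x_1=0$. Put
$$
q=P_F0,\qquad \ell_n(z)=\langle z-x_n,x_n\rangle,\qquad F_B=\mathrm{EP}(f)\cap\bigcap_{i\in B}F(S_i)\quad(B\subset[N]).
$$
Thus $\ell_n$ is affine and $Q_n=\{z\in C:\ell_n(z)\ge0\}$.

*Step 1. If $p\in\mathrm{EP}(f)$ is fixed by every $S_i$ with $\eta_i^{(n)}>0$, then $p\in C_n$.*

Lemma 2.1(iii) and the convexity of $\|\cdot\|^2$ give
$$
\langle u_n-A_nu_n,u_n-p\rangle\ge\frac{1-\kappa}2\sum_i\eta_i^{(n)}\|u_n-S_iu_n\|^2\ge\frac{1-\kappa}2\|u_n-A_nu_n\|^2. \tag{3.4}
$$
Hence $\|v_n-p\|^2\le\|u_n-p\|^2-(1-\lambda_n)(\lambda_n-\kappa)\|u_n-A_nu_n\|^2$. By (2.2) and Lemma 2.2,
$$
\|y_n-p\|^2\le\|x_n-p\|^2-(1-\alpha_n)E_n, \tag{3.5}
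$$
where
$$
E_n=\|x_n-u_n\|^2+(1-\lambda_n)(\lambda_n-\kappa)\|u_n-A_nu_n\|^2+\alpha_n\|x_n-v_n\|^2\ge0 .
$$

*Step 2. The sequence is well defined, $\rho=\lim\|x_n\|$ exists, and it suffices to find a point of $F$ of norm at most $\rho$.*

The sets $C_n$ and $Q_n$ are closed and convex, and $Q_1=C$. Whenever $x_{n+1}$ is defined, (2.1) gives
$$
C_n\cap Q_n\subset Q_{n+1}. \tag{3.6}
$$
By Step 1 and induction, all iterates exist and $F\subset C_n\cap Q_n$. Since $x_{n+1}$ and $q$ belong to $Q_n$,
$$
\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2,\qquad \|q-x_n\|^2\le\|q\|^2-\|x_n\|^2. \tag{3.7}
$$
So $\|x_n\|$ increases to some $\rho\le\|q\|$, and $x_{n+1}-x_n\to0$. If $F$ has a point of norm at most $\rho$, then $\|q\|=\rho$, and (3.7) yields $x_n\to q$.

*Step 3. If $B_k=B$ and $x_{n_k}\rightharpoonup w$ along a subsequence of indices $k$, then $w\in F_B$ and $\|w\|\le\rho$.*

The norm bound follows from weak lower semicontinuity. Since $x_{n+1}\in C_n$, we have $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. Then (3.5) with $p=q$ gives $u_n-x_n\to0$. By (3.1) and (3.2), $v_n-x_n\to0$ and $u_n-A_nu_n\to0$. Now (3.4) with $p=q$ implies
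$$
\sum_i\eta_i^{(n)}\|u_n-S_iu_n\|^2\to0. \tag{3.8}
$$
For $i\in B$, choose $m_k\in[n_k,n_k+L)$ with $\eta_i^{(m_k)}\ge\varepsilon$. Along the subsequence, $u_{m_k}\rightharpoonup w$ and $u_{m_k}-S_iu_{m_k}\to0$. Thus $w\in F(S_i)$ by Lemma 2.1(ii).

Next, write (2.3) for $u_n=T_{r_n}x_n$ with $y=T_1u_n$, and for $T_1u_n$ with $y=u_n$. Adding the two inequalities and using (A2), we obtain
$$
\|u_n-T_1u_n\|\le\|u_n-x_n\|/r_n\to0 .
$$
Lemma 2.1(ii), applied to $T_1$, shows that $w\in\mathrm{EP}(f)$.

*Step 4. We may assume that $g_n:=\ell_n(q)>0$ for all large $n$.*

If $B_k=[N]$ infinitely often, Steps 2 and 3 finish the proof. They also do so if $\{x_n\}$ is eventually constant, because by (W1) each index belongs to infinitely many $B_k$. We exclude these two cases. Then (W2) gives $\alpha_n+\lambda_n>\kappa$ for all large $n$.

Consider such an $n$ with $x_{n+1}\ne x_n$. Since $x_n=P_{Q_n}0$, we have $y_n\ne x_n$. As $\alpha_n>0$ or $\lambda_n>\kappa$, the equality $E_n=0$ would force $u_n=v_n=y_n=x_n$. Therefore $E_n>0$, and $\|y_n-q\|<\|x_n-q\|$.

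For small $t\in(0,1)$, the point $(1-t)q+tx_n$ consequently lies in $C_n\cap Q_n$, and hence in $Q_{n+1}$. This gives
$$
(1-t)g_{n+1}\ge-t\,\ell_{n+1}(x_n)=t\big(\|x_{n+1}-x_n\|^2+\ell_n(x_{n+1})\big)>0 .
$$
There are infinitely many such $n$, and $g_{n+1}=g_n$ when $x_{n+1}=x_n$. The claim follows.

*Step 5. If $m<m'$, $g_m>0$, and $p\in C_n$ for $m\le n<m'$, then*
$$
-g_m\,\ell_{m'}(p)\le g_{m'}\max\{-\ell_m(p),0\}. \tag{3.9}
$$

Put $\theta=\max\{-\ell_m(p),0\}/g_m$ and $z=(p+\theta q)/(1+\theta)$. Then $z\in Q_m$, and by convexity $z\in C_n$ for $m\le n<m'$. Repeated use of (3.6) gives $z\in Q_{m'}$. This means that $\ell_{m'}(p)+\theta g_{m'}\ge0$, which is (3.9).

*Step 6. Construction of a chain of weak limits.*

The sequence $\{g_{n_k}\}$ is bounded and eventually positive. In each sufficiently late tail, choose a term that is at least half the supremum of that tail. This produces infinitely many $k$ such that
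$$
0<g_{n_{k+j}}\le2g_{n_k}\qquad\text{for all } j\ge0 .
$$
By a diagonal argument, there is a subsequence of these $k$ along which, for each fixed $j\ge0$,
$$
x_{n_{k+j}}\rightharpoonup w_j,\qquad \frac{g_{n_{k+j}}}{g_{n_k}}\to\gamma_j\in[0,2],\qquad B_{k+j}=K_j\ \text{eventually}.
$$
Here $\gamma_0=1$, and any $L$ consecutive sets $K_j$ cover $[N]$. Step 3 gives $w_j\in F_{K_j}$ and $D_j:=\rho^2-\|w_j\|^2\ge0$.

Suppose that $j<l$ and
$$
w_j\in F_{K_j}\cap\dots\cap F_{K_{l-1}}. \tag{3.10}
$$
This always holds for $l=j+1$. By (W2) and Step 1, $w_j\in C_n$ for $n_{k+j}\le n<n_{k+l}$, once $k$ is large in the subsequence. Apply (3.9) with $p=w_j$, divide by $g_{n_k}$, and pass to the limit. The result is $\gamma_j(\rho^2-\langle w_j,w_l\rangle)\le\gamma_lD_j$, that is,
$$
\gamma_j\big(D_j+D_l+\|w_l-w_j\|^2\big)\le2\gamma_lD_j. \tag{3.11}
$$

*Step 7. We have $w_{j+1}-w_j\to0$, and $x_n\to q$.*

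By (3.11), if $\gamma_j>0$ and $D_j>0$, then $\gamma_{j+1}>0$.

Suppose first that some $D_j$ vanishes, and take the least such $j$. Then $\gamma_j>0$. If $w_j=\dots=w_{l-1}$, then (3.10) holds, and (3.11) gives $w_l=w_j$. By induction, $w_l=w_j$ for all $l\ge j$.

Otherwise all $D_j$ and $\gamma_j$ are positive. With $t=\gamma_{j+1}/\gamma_j$, inequality (3.11) gives
$$
D_{j+1}+\|w_{j+1}-w_j\|^2\le(2t-1)D_j\le t^2D_j .
$$
Dividing by $\gamma_{j+1}^2\le4$, we get
$$
\frac{D_{j+1}}{\gamma_{j+1}^2}+\frac14\|w_{j+1}-w_j\|^2\le\frac{D_j}{\gamma_j^2}.
$$
Hence $\sum_j\|w_{j+1}-w_j\|^2\le4D_0$.

In both cases $w_{j+1}-w_j\to0$. Choose a subsequence $w_{j_s}\rightharpoonup w$. Then $w\in\mathrm{EP}(f)$ and $\|w\|\le\rho$. For each $i$, one of the points $w_{j_s},\dots,w_{j_s+L-1}$ lies in the weakly closed set $F(S_i)$, and these points also tend weakly to $w$. Thus $w\in F$, and Step 2 completes the proof. □

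**Theorem 3.2.** *In the setting of (3.1) and (3.2), assume that*

(i) *every nonzero weight is at least a fixed $\varepsilon>0$;*

(ii) *each index has a nonzero weight infinitely often;*

(iii) *at most two weights vanish at each step, and $\alpha_n+\lambda_n>\kappa$ whenever some weight vanishes at step $n$.*

*Then $x_n\to P_Fx_1$.*

*Proof.* Let $O_n=\{i:\eta_i^{(n)}=0\}$. We apply Theorem 3.1 with $L=2$, so that $B_k$ is the complement of $O_{n_k}\cap O_{n_k+1}$. If $O_n\cap O_{n+1}=\emptyset$ for infinitely many $n$, take these integers as the $n_k$.

Otherwise $O_n\cap O_{n+1}\ne\emptyset$ for all $n\ge n_0$. Call $n\ge n_0$ a *switch* if $O_n\ne O_{n+1}$. Switches exist by (ii). At a switch, $O_n\cap O_{n+1}$ has exactly one element, by (iii).

Let $n_1$ be a switch. Given a switch $n_k$ with $O_{n_k}\cap O_{n_k+1}=\{i\}$, let $n_{k+1}$ be the least $n>n_k$ with $i\notin O_{n+1}$. Then $i\in O_n$ for $n_k\le n\le n_{k+1}$. Hence $n_{k+1}$ is a switch and (W2) holds. Since $B_k=[N]\setminus\{i\}$ and $i\in B_{k+1}$, condition (W1) holds as well. □

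The number two is optimal, as the next theorem shows. Its proof is in Section 5.

**Theorem 3.3.** *Let $N\ge4$ and $\alpha,\lambda\in[0,1)$. Take $C=H=\ell^2$, $f=0$, $x_1=0$, $\alpha_n=\alpha$, $\lambda_n=\lambda$ and $r_n=1$. There are nonexpansive mappings $S_1,\dots,S_N$ with a common fixed point, and a choice of weights, such that*

(i) *at each step three weights vanish and the others equal $1/(N-3)$;*

(ii) *each index has a nonzero weight infinitely often;*

(iii) *the sequence $\{x_n\}$ in (3.1) does not converge weakly.*

## 4. Cyclic Algorithm

We now use one mapping per step. Given a *control* $i:\mathbb N\to[N]$, consider (3.1) with
$$
A_n=S_{i(n)}. \tag{4.1}
$$

**Theorem 4.1.** *In the setting of (3.1), (3.2) and (4.1), let $\alpha_n+\lambda_n>\kappa$ for all $n$. Suppose that a tail of $\mathbb N$ is divided into consecutive finite intervals, on each of which the control takes at most two values. Suppose also that, for some $M$, every index occurs in the union of any $M$ consecutive intervals. Then $x_n\to P_Fx_1$.*

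*In particular, this holds if the mappings are taken in cyclic order and each is applied an arbitrary positive finite number of times at each of its turns.*

*Proof.* Mark the first point of each interval. If the control takes two values on an interval, also mark the first $n$ in it with $i(n+1)\ne i(n)$. List the marked points as $n_1<n_2<\cdots$, and take $\varepsilon=1$ and $L=2M+1$.

On $[n_k,n_{k+1})$ only the indices $i(n_k)$ and $i(n_k+1)$ can occur. Both belong to $B_k$, so (W2) holds. Each original interval consists of at most two pieces $[n_k,n_{k+1})$. Any $L$ consecutive pieces therefore contain $M$ consecutive original intervals, which gives (W1). □

Let $G$ be a strongly connected directed graph on $[N]$. A control *follows* $G$ if it takes every value infinitely often and, for all large $n$, either $i(n+1)=i(n)$ or $(i(n),i(n+1))$ is an arc of $G$. A *detour* is a set $U\subset[N]$ with $3\le|U|<N$ that induces a strongly connected subgraph.

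**Theorem 4.2.** *Let $G$ be a strongly connected directed graph on $[N]$.*

(i) *Suppose that $G$ has no detour. In the setting of (3.1), (3.2) and (4.1), with $\alpha_n+\lambda_n>\kappa$ for all $n$, we have $x_n\to P_Fx_1$ for every control that follows $G$.*

(ii) *Suppose that $G$ has a detour, and let $\alpha,\lambda\in[0,1)$. Take $C=H=\ell^2$, $f=0$, $x_1=0$, $\alpha_n=\alpha$, $\lambda_n=\lambda$ and $r_n=1$. There are nonexpansive mappings $S_1,\dots,S_N$ with a common fixed point, and a control that follows $G$, for which $\{x_n\}$ does not converge weakly.*

*Proof of (i).* If $N\le2$, apply Theorem 4.1 to finite intervals that each contain all indices.

Let $N\ge3$. Starting from a time after which all changes of index are along arcs, cut off successive maximal intervals on which the control takes at most two values. These intervals are finite.

Suppose that $N$ consecutive intervals miss an index $m$. On their union the control moves in $G-m$, whose strong components have at most two vertices. Each of the first $N-1$ intervals, together with the first point of the next one, carries three values. So the control changes component at least $N-1$ times. It cannot return to a component that it has left, and there are at most $N-1$ components. This is a contradiction, so Theorem 4.1 applies with $M=N$. □

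Part (ii) is proved in Section 5. For example, a directed cycle has no detour, while a complete graph has one exactly when $N\ge4$. Adding the single arc $(3,1)$ to the directed cycle $1,2,3,4,1$ creates a detour.

**Remark 4.3.** Coherence in the sense of [10] requires every bounded sequence with square summable increments and residuals to have all its weak cluster points in $F$. The hypotheses of Theorems 3.2 and 4.1 do not imply this. Take $C=H=\mathbb R$, $f=0$, $S_1=0$ and $S_2=I$, and let the $k$th turn of $S_2$ last $2^k$ steps. Consider a sequence that vanishes while $S_1$ is used, and moves at constant speed from $0$ to $1$ and back during each turn of $S_2$. Its residuals vanish and its increments are square summable, but it clusters at $1\notin F$.

## 5. Counterexamples

We first construct a coloured polygonal path, and then turn it into an orbit of the algorithm. The *trace* of a walk in $G$ is the word obtained by deleting all vertices other than $1,2,3,4$ and merging adjacent equal letters. We call these four letters *colours*.

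**Lemma 5.1.** *Let $G$ be strongly connected and have a detour. After renumbering the vertices, there is a walk that visits every vertex infinitely often and whose trace $c_1c_2\cdots$ has the following property. There are points $z_j$ in a separable Hilbert space $E$, with $\|z_j\|\le1/2$, such that the segments $Z_j=[z_j,z_{j+1}]$, coloured $c_j$, satisfy (i) and (ii).*

(i) *For some summable sequence $\delta_j>0$,*
$$
\langle z_{j+1}-z_j,z\rangle\ge-\delta_j\qquad(z\in Z_l,\ l>j,\ c_l=c_j).
$$

(ii) *There are $e\in E$ and a colour $c^*\ne4$ such that $\langle e,\cdot\rangle=1$ on all segments of colour $4$ and $\langle e,\cdot\rangle=0$ on all segments of colour $c^*$. Moreover, $\langle e,z_1\rangle=0$ and $c_1\notin\{4,c^*\}$.*

*Proof.* *Step 1. The walk.*

Let $U$ be a maximal detour. Take an arc leaving $U$, followed by a shortest path back to $U$. Adding the vertices of this excursion to $U$ gives a strongly connected set. By maximality, the excursion visits every vertex outside $U$, and it visits each exactly once. Call one of these vertices $4$, and call any three vertices of $U$ by the names $1,2,3$.

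For distinct $i,j\in\{1,2,3\}$, write $i\rightsquigarrow j$ if some walk in $U$ from $i$ to $j$ has trace $ij$. This defines a strongly connected graph on three vertices. If it has no directed triangle, then each of its arcs lies on a cycle of length two. After renaming, one of the following cases therefore holds.

- **Case A.** $1\rightsquigarrow2\rightsquigarrow3\rightsquigarrow1$. Put $\mathsf W=123$.
- **Case B.** The only relations are $1\rightsquigarrow2\rightsquigarrow1$ and $1\rightsquigarrow3\rightsquigarrow1$. Put $\mathsf W=1213$.

In both cases some closed walk at $3$ has trace $3\mathsf W$.

Take a second closed walk at $3$ that visits all of $U$ without leaving it, then makes the excursion, and finally returns to $3$ inside $U$. Write its trace as $3\mathsf T\mathsf P$, where
$$
\mathsf P=c_1c_2\cdots c_p,\qquad p\ge3,\quad c_2=4,\quad c_p=3 .
$$
The letter $4$ occurs only once in this trace, and $c_j\rightsquigarrow c_{j+1}$ for $3\le j<p$. For any positive integers $j_1,j_2,\dots$, the word
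$$
\mathsf P\,\mathsf W^{j_1}\,\mathsf T\ \mathsf P\,\mathsf W^{j_2}\,\mathsf T\cdots \tag{5.1}
$$
is the trace of a walk that visits every vertex infinitely often.

*Step 2. Auxiliary vectors.*

Let $r\in\{3,4\}$ be the length of $\mathsf W$. Consider the closed planar polygon with corners
$$
\mathbf b_0=(0,0),\qquad\mathbf b_1=(0,1),\qquad\mathbf b_2=(1,1),
$$
and, in Case B, also $\mathbf b_3=(1,0)$. Put $\mathbf b_r=\mathbf b_0$. The $s$th side has vector $\mathbf h_s=\mathbf b_s-\mathbf b_{s-1}$, and its colour is the $s$th letter of $\mathsf W$. A corner *carries* the colours of the two sides that meet there. If $i\rightsquigarrow j$, some corner carries both $i$ and $j$.

For $\mathbf h=(h',h'')$ and $\mathbf b=(b',b'')$, put
$$
\Omega(\mathbf h,\mathbf b)=h'b''-h''b'\ \ \text{in Case A},\qquad \Omega(\mathbf h,\mathbf b)=h'b''\ \ \text{in Case B}.
$$
Checking the sides one by one shows that, if the corner $\mathbf b$ carries the colour of side $s$, then
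$$
\Omega(\mathbf h_s,\mathbf b)=\begin{cases}1,&s=2,\\0,&s\ne2.\end{cases} \tag{5.2}
$$

There are linear isometries $\Lambda_k$, $k\ge0$, from $\mathbb R^2$ into $E'=\ell^2(\{0,1,\dots\};\mathbb R^2)$ with
$$
\langle\Lambda_k\mathbf h,\Lambda_m\mathbf b\rangle=4^{-k-m}\,\Omega(\mathbf h,\mathbf b)\qquad(m<k). \tag{5.3}
$$
Indeed, the prescribed symmetric block Gram matrix has identity blocks on its diagonal. The norms of its other blocks sum to at most $2\sum_{m<k}4^{-k-m}\le8/9$. It is therefore a positive operator on $E'$, and we let $\Lambda_k$ be the restriction of its square root to the $k$th summand.

In $L^2(\mathbb R)$, let $\phi(t)$ be the function $x\mapsto(4/\pi)^{1/4}\exp(-2(x-t)^2)$. Then $\langle\phi(s),\phi(t)\rangle=\exp(-(s-t)^2)$, and $\phi(t)\rightharpoonup0$ as $t\to\infty$. For $k\ge1$, put
$$
t_k=\sum_{1\le j<k}j^{-1},\qquad v_k=\exp\Big(3\sum_{1\le j<k}j^{-2}\Big)\phi(t_k).
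$$
The vectors $v_k$ are bounded, tend weakly to zero, and have positive mutual inner products. Define
$$
d_{k,2}=\exp(-k^{-2})v_{k+1}-v_k,\qquad d_{k,s}=\frac{1-\exp(-k^{-2})}{r-1}\,v_{k+1}\quad(s\ne2).
$$
Then $\sum_{s=1}^rd_{k,s}=v_{k+1}-v_k$, and
$$
\langle d_{k,s},v_l\rangle>0\qquad(l\ge k). \tag{5.4}
$$
Only $s=2$ needs checking. The vector $d_{k,2}$ is a positive multiple of $\exp(2k^{-2})\phi(t_{k+1})-\phi(t_k)$. The inner product of the latter with $\phi(t_k)$ is $\exp(k^{-2})-1>0$. For $l>k$, positivity holds because $t_{k+1}$ is closer to $t_l$ than $t_k$ is.

Introduce the compact sets
$$
V_0=\{tv_1:1/p\le t\le1\},\qquad V_m=\{tv_m+t'v_{m+1}:t,t'\in[0,1],\ t+t'\ge\tfrac12\}\quad(m\ge1).
$$
Choose integers $2\le M_0\le M_1\le\cdots$ such that, for all $m\ge0$ and $v\in V_m$,
$$
M_m\langle v_1,v\rangle\ge4p,\qquad M_m\langle d_{k,s},v\rangle\ge4\quad(1\le k\le m,\ 1\le s\le r), \tag{5.5}
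$$
$$
M_k\ge4^{k+m}M_m^2\,|\langle d_{k,2},v\rangle|\quad(k>m). \tag{5.6}
$$
This can be done recursively. By (5.4) and compactness, each integer has to meet only finitely many finite lower bounds, which are determined by its predecessors.

*Step 3. A bounded path through all the $v_k$.*

Let $E=L^2(\mathbb R)\oplus E'\oplus\mathbb Re$, where $\|e\|=1$. We construct a path $w_0,w_1,\dots$ in stages, with edges coloured by the word $\mathsf P\mathsf W\mathsf W\cdots$.

Stage $0$ has $p$ edges. For $1\le j<p$, choose a corner $\mathbf b^{(j)}$ that carries each colour in $\{c_j,c_{j+1}\}\setminus\{4\}$. Let $\mathbf b^{(p)}=\mathbf b_0$, which carries $3$ and $1$. Set
$$
w_0=0,\qquad w_j=\frac jp\,v_1+M_0^{-2}\big(\Lambda_0\mathbf b^{(j)}+\chi_je\big)\quad(1\le j\le p),
$$
where $\chi_1=\chi_2=1$ and $\chi_j=0$ otherwise. Thus $w_p=v_1$.

Stage $k\ge1$ starts at $v_k$ and repeats $M_k^3$ times the $r$ increments
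$$
M_k^{-3}d_{k,s}+M_k^{-2}\Lambda_k\mathbf h_s,\qquad s=1,\dots,r .
$$
It ends at $v_{k+1}$. During this stage the coefficient of $v_k$ decreases from $1$ to $0$, that of $v_{k+1}$ increases from $0$ to $1$, and their sum is at least $1-M_k^{-3}$.

Consequently, every endpoint other than $w_0$ of an edge of stage $m$ has the form
$$
v+M_m^{-2}(\Lambda_m\mathbf b+\chi e),\qquad v\in V_m,\quad\chi\in\{0,1\}. \tag{5.7}
$$
Here $\mathbf b$ is a corner, and it carries the colour of that edge unless the colour is $4$. In particular, the path is bounded. We claim that
$$
\langle w_j-w_{j-1},w_l\rangle\ge0 \tag{5.8}
$$
whenever $l\ge j$, and also whenever $w_l$ is an endpoint of an edge with the same colour as $[w_{j-1},w_j]$.

The case $l=0$ is trivial. Let $[w_{j-1},w_j]$ belong to stage $k$, and write $w_l$ as in (5.7). There are three cases.

- If $k=0$, the increment is $v_1/p$ plus a vector of norm at most $2M_0^{-2}$ orthogonal to $L^2(\mathbb R)$. The inner product is at least $\langle v_1,v\rangle/p-4/M_m$, which is nonnegative by (5.5).
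- If $1\le k\le m$, then by (5.5) the inner product is at least
$$
M_k^{-3}\langle d_{k,s},v\rangle-4M_k^{-2}M_m^{-2}\ge M_k^{-3}\big(\langle d_{k,s},v\rangle-4/M_m\big)\ge0 .
$$
- If $m<k$, only edges of equal colour have to be considered, and this colour is not $4$. By (5.3), the inner product equals
$$
M_k^{-3}\langle d_{k,s},v\rangle+M_k^{-2}M_m^{-2}4^{-k-m}\Omega(\mathbf h_s,\mathbf b).
$$
For $s\ne2$, the first term is positive and the second vanishes by (5.2). For $s=2$, the sum is nonnegative by (5.2) and (5.6).

This proves (5.8).

*Step 4. Restarting the path.*

Since $v_k\rightharpoonup0$, there is a subsequence $o_1,o_2,\dots$ of $v_2,v_3,\dots$ such that
$$
|\langle o_l,x\rangle|\le2^{-l}\qquad\text{for } x\in\{w_1,w_2,o_1,\dots,o_{l-1}\}. \tag{5.9}
$$
The sequence $\{z_j\}$ consists of successive rounds. Round $k$ runs through
$$
o_k,\quad o_k+w_1,\quad w_2,\quad w_3,\quad\dots,\quad o_{k+1},
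$$
and then makes one edge of length zero at $o_{k+1}$ for each letter of $\mathsf T$. Its colour word is $\mathsf P\mathsf W^{j_k}\mathsf T$ for some $j_k\ge1$, so the whole word has the form (5.1).

Consider a nonzero edge of round $k$ whose colour is not $4$. Its increment is $w_j-w_{j-1}$, for an edge of the same colour that precedes $o_{k+1}$ on the path of Step 3. Every later edge of that colour is of one of three kinds:

- an edge of the path of Step 3;
- a segment $o_l+[w_0,w_1]$ with $l>k$, in which case the colour is $c_1$;
- a single point $o_l$ with $l>k$.

In each case (5.8) gives the inequality in (i) with right side $0$.

The edge of colour $4$ in round $k$ has increment $(w_2-w_1)-o_k$. Later edges of colour $4$ have endpoints $o_l+w_1$ and $w_2$, with $l>k$. By (5.8) and (5.9), the relevant inner products are at least $-2^{1-k}$. These errors are summable, and adding $2^{-j}$ to the error of the $j$th edge gives (i).

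Choose $c^*\in\{1,2,3\}\setminus\{c_1,c_3\}$. The functional $\langle e,\cdot\rangle$ equals $M_0^{-2}$ on the edges of colour $4$. It vanishes at $z_1=o_1$ and on all edges except the first three of each round. Rescaling the bounded sequence $\{z_j\}$, the numbers $\delta_j$ and the vector $e$ gives (ii) and $\|z_j\|\le1/2$. □

**Lemma 5.2.** *Let $c_j,z_j,\delta_j,e,c^*$ be as in Lemma 5.1, and let $\beta\ge1$. There are nonexpansive mappings $S_1,\dots,S_4$ of $H=\ell^2$ with a common fixed point, and positive integers $m_j$, with the following property. For the control*
$$
4,\ c^*,\ \underbrace{c_1,\dots,c_1}_{m_1},\ \underbrace{c_2,\dots,c_2}_{m_2},\ \dots,
$$
*the iteration*
$$
x_1=0,\qquad y_n=x_n+\beta^{-1}(S_{i(n)}x_n-x_n),\qquad x_{n+1}=P_{C_n\cap Q_n}0 \tag{5.10}
$$
*does not converge weakly. Here $C_n,Q_n$ are as in (3.1) with $C=H$. The $m_j$ may be required to exceed any prescribed numbers.*

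*Proof.* We work in $H=\mathbb R\oplus X$, where $X=E\oplus\ell^2$. This space is isometric to $\ell^2$. Let $e_1,e_1',e_2,e_2',\dots$ be orthonormal vectors in the second summand of $X$. We construct points $x_n$ and vectors $d_n$, and then define the mappings so that $y_n=x_n+2d_n$.

*Step 1. Spiral arcs.*

Put $p_j=z_j+(1-\|z_j\|^2)^{1/2}e_j$ and, for $0\le t\le\pi$,
$$
\psi_j(t)=\frac{p_j+p_{j+1}}2+\frac{\cos t}2(p_j-p_{j+1})+\frac{\sin t}2\|p_j-p_{j+1}\|\,e_j' .
$$
This is a semicircle on the unit sphere from $p_j$ to $p_{j+1}$. We have $\psi_j(t)=\exp(tJ_j)p_j$, where the skew-adjoint operator $J_j$ is a rotation through a right angle on the span of $p_j-p_{j+1}$ and $e_j'$, and is zero on its orthogonal complement.

The $E$-component of $\psi_j(t)$ lies in $Z_j$, and that of $\psi_j'(t)$ is $\frac12\sin t\,(z_{j+1}-z_j)$. If $l>j$ and $c_l=c_j$, then $l\ge j+2$, so the $\ell^2$-components of the two arcs are orthogonal. Therefore
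$$
\langle\psi_j(t),\psi_l(s)\rangle\le\tfrac14,\qquad\langle\psi_j'(t),\psi_l(s)\rangle\ge-\tfrac12\delta_j .
$$
Let $R_j=\exp(-\pi\sum_{l<j}\delta_l)$ and $R=\lim R_j>0$, and put
$$
\Gamma_j=\{R_j\exp(-\delta_jt)\psi_j(t):0\le t\le\pi\}.
$$
Let $\xi\in\Gamma_j$ and $\zeta\in\Gamma_l$, where $l>j$ and $c_l=c_j$. Then $R\le\|\zeta\|\le\|\xi\|\le1$, and so
$$
\langle(J_j-\delta_jI)\xi,\zeta-\xi\rangle\ge\delta_j\|\xi\|^2-\tfrac34\delta_j\|\xi\|\|\zeta\|\ge\tfrac14\delta_jR^2. \tag{5.11}
$$
For each colour $c$, put $Y_c=[1,2]\times\bigcup_{c_j=c}\Gamma_j\subset H$.

*Step 2. The first two iterations.*

Set $M=2\beta+3$ and $\theta=1/(2M)$, and define
$$
x_3=(1,p_1),\qquad \nu=\Big(\theta,\ \frac{3\beta}R\,e+\frac{e_1}{\langle e_1,p_1\rangle}\Big),\qquad\nu'=x_3-M\nu .
$$
The first coordinates of $\nu$ and $\nu'$ are positive. The vector $e_1$ is orthogonal to $\Gamma_j$ for $j\ge2$, so Lemma 5.1(ii) gives
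$$
\langle\nu,x_3\rangle=1+\theta,\qquad\langle\nu,\cdot\rangle\ge3\beta\ \text{ on } Y_4,\qquad\langle\nu,\cdot\rangle\le2\theta\ \text{ on } Y_{c^*}.
$$
Put $x_1=0$ and $x_2=d_1=(1+\theta)\nu/\|\nu\|^2$. The vector $x_3-x_2$ is orthogonal to $\nu$, and its inner product with $(0,e)$ is nonzero. Hence
$$
\sigma:=\langle\nu',x_3-x_2\rangle=\|x_3-x_2\|^2=2-\|x_2\|^2\in(0,2).
$$
Put $d_2=\sigma\nu'/\|\nu'\|^2$.

For $z\in Y_4$ we have $\langle\nu,z\rangle\ge\beta(1+\theta)+1$. For $z\in Y_{c^*}$ we have $\langle x_3,z\rangle\ge0$, and therefore
$$
\langle\nu',z-x_2\rangle\ge-2+M(1-\theta)=2\beta+\tfrac12\ge\beta\sigma+\tfrac12 .
$$
Thus, for $n=1,2$, the function $\langle d_n,z-x_n\rangle-\beta\|d_n\|^2$ has a positive lower bound on the bounded set $Y_{i(n)}$. So there is $\varepsilon_0>0$ such that
$$
\langle d_n-d,z-x_n\rangle\ge\beta\|d_n-d\|^2\qquad(n=1,2,\ z\in Y_{i(n)},\ \|d\|\le\varepsilon_0). \tag{5.12}
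$$

*Step 3. The remaining iterations.*

Divide the integers $n\ge3$ into consecutive runs of lengths $m_1,m_2,\dots$, to be chosen. Put $\tau_j=\pi/m_j$ and $\Phi_j=\exp(\tau_j(J_j-\delta_jI))$. Start from $h_3=1$ and $\xi_3=p_1$. For $n$ in run $j$, define
$$
\begin{gathered}
\xi_{n+1}=\Phi_j\xi_n,\qquad\Delta_n=\xi_{n+1}-\xi_n,\qquad s_n=-\langle\Delta_n,\xi_n\rangle,\\
\mu_n=s_n/h_n,\qquad h_{n+1}=h_n+\mu_n,\qquad x_n=(h_n,\xi_n),\qquad d_n=(\mu_n,\Delta_n).
\end{gathered}
$$
Run $j$ starts at $\xi_n=R_jp_j$, and $\xi_n\in\Gamma_j$ throughout it. By construction,
$$
x_{n+1}=x_n+d_n,\qquad\langle d_n,x_n\rangle=0\qquad(n\ge3). \tag{5.13}
$$
We choose $m_1,m_2,\dots$ successively, each so large that the following hold for every $n$ in run $j$.

(a) $\langle\xi-\Phi_j\xi,\xi\rangle>\beta\|\xi-\Phi_j\xi\|^2$ for all $\xi\in X\setminus\{0\}$.

(b) $0<\mu_n\le\mu_m$ for $3\le m\le n$. If $n+1$ is also in run $j$, then $\mu_{n+1}\ge(1-1/\beta)\mu_n$.

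(c) $\|d_n\|\le\min\{\varepsilon_0,\tau_1^2,\dots,\tau_{j-1}^2\}$.

(d) $\langle\Delta_n-\Delta,\zeta-\xi_n\rangle\ge\beta\|d_n-d\|^2$ whenever $d=(\mu,\Delta)$ has norm at most $\tau_j^2$ and $\zeta\in\Gamma_l$, where $l>j$ and $c_l=c_j$.

To see that this is possible, fix $j$ and let $\tau_j\to0$. In operator norm,
$$
\Phi_j-I=\tau_j(J_j-\delta_jI)+O(\tau_j^2).
$$
The left side of (a) is $(\tau_j\delta_j+O(\tau_j^2))\|\xi\|^2$, and its right side is $O(\tau_j^2)\|\xi\|^2$. So (a) holds. It follows that $s_n>0$, $h_n\ge1$ and $\|d_n\|=O(\tau_j)$ uniformly in the run. This gives (c), and makes $\mu_n$ smaller than all its values in earlier runs.

The operator $\Phi_j$ is $\exp(-\tau_j\delta_j)$ times an isometry that commutes with it. Within the run we therefore have $s_{n+1}=\exp(-2\tau_j\delta_j)s_n$, and
$$
\frac{\mu_{n+1}}{\mu_n}=\frac{\exp(-2\tau_j\delta_j)}{1+s_n/h_n^2}.
$$
This ratio is less than $1$ and tends to $1$ uniformly, which proves (b). Finally, by (5.11) the left side of (d) is at least $\frac14\tau_j\delta_jR^2-O(\tau_j^2)$, while the right side is $O(\tau_j^2)$.

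By (a), $\|\xi_n\|^2-\|\xi_{n+1}\|^2=2s_n-\|\Delta_n\|^2\ge s_n$. Hence $\sum_n s_n\le1$. Consequently $1\le h_n\le2$ and $x_n\in Y_{i(n)}$ for $n\ge3$.

*Step 4. The mappings.*

We claim that
$$
\langle d_n-d_m,x_m-x_n\rangle\ge\beta\|d_n-d_m\|^2\qquad(n<m,\ i(n)=i(m)). \tag{5.14}
$$
For $n=1,2$, this follows from (5.12) and (c). If $n$ and $m$ lie in different runs, it follows from (c) and (d), because $(\mu_n-\mu_m)(h_m-h_n)\ge0$.

Suppose that $n$ and $m$ lie in the same run. Then (a), with $\xi=\xi_m-\xi_n$, gives the inequality for the $X$-components. For the first coordinates it follows from (b), since
$$
h_m-h_n=\sum_{t=n}^{m-1}\mu_t\ge\beta\sum_{t=n}^{m-1}(\mu_t-\mu_{t+1})=\beta(\mu_n-\mu_m)\ge0 .
$$

Next let $q^*=(D,0)$. For sufficiently large $D$,
$$
\langle d_n,q^*-x_n\rangle\ge\beta\|d_n\|^2\qquad(n\ge1). \tag{5.15}
$$
For $n=1,2$, this holds because $d_n$ has a positive first coordinate. For $n\ge3$, the left side is $D\mu_n$ by (5.13), and the right side is at most $\beta\mu_n^2+s_n\le(\beta+2)\mu_n$.

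For each colour $c$, define
$$
S_cq^*=q^*,\qquad S_cx_n=x_n+2\beta d_n\quad\text{when } i(n)=c .
$$
Expanding squares shows that, by (5.14) and (5.15), this assignment is well defined and nonexpansive. Extend it to $H$ by Lemma 2.3.

*Step 5. The points $x_n$ form the orbit of (5.10).*

For these mappings $y_n=x_n+2d_n$, so
$$
C_n=\{z:\langle d_n,z-x_n\rangle\ge\|d_n\|^2\}.
$$
Since $Q_1=H$, the first projection is $d_1=x_2$. Next,
$$
C_2=\{z:\langle\nu',z-x_3\rangle\ge0\},\qquad Q_2=\{z:\langle\nu,z-x_3\rangle\ge0\},\qquad x_3=\nu'+M\nu .
$$
For $n\ge3$, (5.13) gives
$$
C_n=\{z:\langle d_n,z-x_{n+1}\rangle\ge0\},\qquad Q_n=\{z:\langle x_n,z-x_{n+1}\rangle\ge0\},\qquad x_{n+1}=d_n+x_n .
$$
In both cases $x_{n+1}=P_{C_n\cap Q_n}0$ by (2.1).

Finally, $\langle(0,e),x_n\rangle$ is at least $R$ in every run of colour $4$, and is zero in every run of colour $c^*$. Both colours occur infinitely often, so $\{x_n\}$ does not converge weakly. □

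*Proof of Theorem 4.2(ii).* Since $C=H$ and $f=0$, we have $T_r=I$. Thus (3.1) with (4.1) has the form (5.10), with $\beta=1/((1-\alpha)(1-\lambda))$.

Take the walk from Lemma 5.1. Apply Lemma 5.2 with $m_j$ at least the number of visits that were merged into the letter $c_j$, and put $S_i=I$ for $i>4$. Repeat vertices of the walk so that each letter $c_j$ accounts for exactly $m_j$ steps, and put the two indices $4,c^*$ in front. The resulting control follows $G$.

A step with an identity mapping has $C_n=H$ and leaves $x_n$ unchanged. The orbit is therefore that of Lemma 5.2 with some terms repeated, and it does not converge weakly. □

*Proof of Theorem 3.3.* Apply Lemmas 5.1 and 5.2 to the complete directed graph on four vertices, with
$$
\beta=\frac{N-3}{(1-\alpha)(1-\lambda)} .
$$
Put $S_i=I$ for $4<i\le N$. At step $n$, give weight $1/(N-3)$ to $i(n)$ and to each index greater than $4$, and weight zero to the other three indices. Then (3.1) coincides with (5.10), and all three assertions follow. □

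## References

[1] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.

[2] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[3] K. Nakajo and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups," *Journal of Mathematical Analysis and Applications*, vol. 279, pp. 372–379, 2003.

[4] G. L. Acedo and H. K. Xu, "Iterative methods for strict pseudo-contractions in Hilbert spaces," *Nonlinear Analysis*, vol. 67, pp. 2258–2271, 2007.

[5] A. Tada and W. Takahashi, "Weak and strong convergence theorems for a nonexpansive mapping and an equilibrium problem," *Journal of Optimization Theory and Applications*, vol. 133, pp. 359–370, 2007.

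[6] P. Duan and J. Zhao, "Strong convergence theorems by hybrid methods for strict pseudocontractions and equilibrium problems," *Fixed Point Theory and Applications*, vol. 2010, Article ID 528307, 2010.

[7] P. Duan, "Convergence theorems concerning hybrid methods for strict pseudocontractions and systems of equilibrium problems," *Journal of Inequalities and Applications*, vol. 2010, Article ID 396080, 2010.

[8] D. V. Hieu, "Parallel hybrid methods for generalized equilibrium problems and asymptotically strictly pseudocontractive mappings," arXiv:1601.02218, 2016.

[9] P. L. Combettes, "Strong convergence of block-iterative outer approximation methods for convex optimization," *SIAM Journal on Control and Optimization*, vol. 38, pp. 538–565, 2000.

[10] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, pp. 248–264, 2001.

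[11] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393, 2009.

[12] J. I. Madariaga, "An abstract stochastic Haugazeau method for best approximation," arXiv:2603.00891, 2026.

[13] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[14] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Analysis*, vol. 18, pp. 199–207, 1992.

[15] P. A. Borodin and E. Kopecká, "Weak limits of consecutive projections and of greedy steps," *Proceedings of the Steklov Institute of Mathematics*, vol. 319, pp. 56–63, 2022.

[16] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

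[17] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," *Journal of Fixed Point Theory and Applications*, vol. 29, article 1, 2027; arXiv:2605.25491.

[18] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[19] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[20] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.
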